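# The Instance-Wise Gradient Overhead of Byzantine Decentralized Learning with Identical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized SGD (D-SGD) shares the cost of training among $n$ nodes. When $f\le n/11$ of them are Byzantine, MoNNA retains the worst-case stationarity guarantee of D-SGD with $O(1+f)$ times as many gradients. A worst-case rate, however, says little about a problem that D-SGD solves quickly, and nothing about the final loss. What does it cost to keep up with D-SGD on every problem that it solves?

We determine this overhead for nodes with black-box access to one common data distribution, when the tolerance is a fixed multiple of the noise level and the number of D-SGD iterations tends to infinity. Our bounds hold for both the loss and the gradient norm, with or without synchrony. Against adaptive full-information corruptions, with failure probability $\delta$, the optimal overhead lies between $(1-\delta)(1+f)$ and $2(1+f)$ for every $f<n$. The upper bound is $1+f$ when $1+f$ divides $n$. Against static corruptions, with a shared random seed and $f/n$ bounded away from $1$, it is $(1+o(1))\,n\ln\frac{n}{n-f}/\ln f$ as $f\to\infty$. A constant fraction of static faults therefore reduces the speedup from $n$ to $\Theta(\log n)$. Independent replicas of D-SGD attain the upper bounds. The lower bounds apply to all algorithms. They use specially built smooth non-convex losses, and faulty nodes that obey the protocol but choose their samples.

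## 1 Introduction

Training is distributed in order to lighten the load on each machine. With D-SGD [16], $n$ nodes that each compute $T$ gradients do a job that costs a lone node $nT$ gradients. Some of these nodes may be Byzantine, that is, under adversarial control. If all nodes sample from the same distribution, an honest node can protect itself by working alone. Collaboration is thus worthwhile only to the extent that it saves work.

Farhadkhani et al. [12] put this saving at the center of Byzantine decentralized learning. For $n\ge 11f$, their asynchronous algorithm MoNNA reaches an expected squared gradient norm $\epsilon$ with $O\big(\frac{1+f}{n\epsilon^2}\big)$ gradients per node, which is $1+f$ times the bound for D-SGD. Following Karimireddy et al. [15], they conjectured that this linear overhead is tight [13].

This overhead is a ratio of two worst-case bounds. It does not compare the two algorithms on the problem being solved, where D-SGD may reach a low loss long before its worst-case bound says anything. The experiments of [12] do make that comparison, and find MoNNA close to D-SGD in both accuracy and cost. We ask for the corresponding theorem.

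**If fault-free D-SGD reaches a target in $T$ iterations, how much work does each node need to reach that target despite $f$ Byzantine nodes?**

We study long training runs, in which checking a finished model costs a negligible part of the budget. The statistical lower bounds of [2, 22] do not apply here, as they never exceed the cost of estimating one mean to the required precision. The lower bound of [20] covers only methods that see the gradients through a given robust aggregator.

**Contributions.** We answer the question for identical data distributions, black-box oracles, fixed tolerance and $T\to\infty$.

1. **Adaptive corruptions.** Succeeding with probability $1-\delta$ requires overhead at least $(1-\delta)(1+f)$. Running $1+f$ independent replicas of D-SGD costs less than $2(1+f)$, and exactly $1+f$ when $1+f$ divides $n$. In that case, no algorithm improves even the leading constant as $\delta\to0$.
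2. **Static corruptions.** With a shared seed and $f/n$ bounded away from $1$, the optimal overhead has order $(1+f)/\log(2+f)$. We find its leading constant as $f\to\infty$. When half of the nodes are Byzantine, the best speedup over working alone is $(1+o(1))\log_2 n$.
3. **Anonymous aggregation.** If a coordinator sees each round of gradients as an unordered collection, one Byzantine node defeats it at every constant overhead.

These results establish an instance-wise form of the linear-overhead conjecture. They do not decide its original worst-case form.

**Technical challenges.** With identical data, a faulty node can be compared with its peers, its weight can be made tiny, and its contribution can be masked with noise. A lower bound must survive all such defenses. We build a loss that detects the statistical trace left by a node's samples, and reveals the damage only at the end of training. A fingerprinting argument shows that an algorithm cannot benefit from samples without carrying their trace. This turns any execution into a tree of partial training runs, which the adversary attacks at a random depth.

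## 2 Preliminaries: Model and Problem Formulation

The nodes $[n]=\{1,\dots,n\}$ share a distribution $\mathcal D$ and a differentiable pointwise loss $q$. Their objective is $Q(\theta)=\mathbb E_{x\sim\mathcal D}\,q(\theta,x)$. A *call* at $\theta$ draws a fresh $x\sim\mathcal D$ and returns $q(\theta,x)$ and $\nabla q(\theta,x)$. Nodes have no other access to $q$ or $\mathcal D$. The *workload* of an algorithm is the maximum number of calls made by an honest node.

**Assumption 1** (Smoothness). $Q$ is bounded below and $\nabla Q$ is $L$-Lipschitz.

**Assumption 2** (Noise). For all $\theta$, we have $\mathbb E\nabla q(\theta,x)=\nabla Q(\theta)$, $\mathbb E\|\nabla q(\theta,x)-\nabla Q(\theta)\|^2\le\sigma^2$ and $\operatorname{Var}q(\theta,x)\le\nu^2$, where $\sigma,\nu>0$.

### 2.1 Problems solved by D-SGD

On a complete fault-free network, D-SGD is SGD with batch size $n$:
$$\theta_{t+1}=\theta_t-\frac{\gamma}{n}\sum_{i=1}^n\nabla q\big(\theta_t,x^{(i)}_t\big).$$
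We measure error in units of the noise, by either $\mathrm{Err}(\theta)=Q(\theta)/\nu$ or $\mathrm{Err}(\theta)=\|\nabla Q(\theta)\|/\sigma$. All results hold for both choices.

**Definition 1.** A problem satisfying Assumptions 1 and 2, with initial point $\theta_0$, learning rate $\gamma$ and target $\ell$, is *$T$-solvable* if D-SGD has $\mathrm{Err}(\theta_T)\le\ell$ with probability at least $1-1/T$.

Algorithms are given $n,f,T,\theta_0,\gamma,\ell,L,\sigma$ and $\nu$.

### 2.2 Byzantine resilience

The adversary knows the problem and the entire past of the execution, but not future samples or coins. It controls at most $f<n$ nodes. A *static* adversary selects them before any randomness, including a shared seed, is drawn. An *adaptive* adversary selects them during the execution. A node is *honest* if it is never corrupted.

**Definition 2.** Fix $\epsilon>0$ and $\delta\in(0,1)$. An algorithm is *competitive at horizon $T$* if the following holds for every $T$-solvable problem and every adversary: with probability at least $1-\delta$, every honest node outputs a model with $\mathrm{Err}\le\ell+\epsilon$. If $W^*(T)$ is the least workload of such an algorithm, the *overhead* is $\limsup_{T\to\infty}W^*(T)/T$.

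We write $\Gamma_{\rm ad}$ and $\Gamma_{\rm st}$ for the overheads against adaptive and static adversaries. Simulating D-SGD alone has overhead $n$, so overhead $\Gamma$ means a *speedup* of $n/\Gamma$.

### 2.3 Asynchrony

Our upper bounds use authenticated pairwise links with arbitrary finite delays. Our lower bounds remain valid with synchrony, unlimited communication, shared randomness, signatures, and a trusted coordinator that makes no calls.

## 3 Replicate and Check

The matching algorithm is plain replication followed by local validation. The idea is folklore; see [6, 7] for related uses of groups and redundancy.

> **Algorithm 1: Replicate and Check, with group size $g$**
>
> **Initialization.** Form $\lfloor n/g\rfloor$ disjoint groups of $g$ nodes, each with a leader. The groups are either fixed or drawn uniformly using the shared seed.
>
> 1. **Training step.** Each leader simulates $T$ iterations of D-SGD, assigning the $nT$ calls cyclically to its group. Members serve only their own leader, at most $\lceil nT/g\rceil$ times. The leader sends its final model to all nodes.
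> 2. **Checking step.** On first receiving a model from a given leader, a node makes $\lceil\sqrt T\rceil$ calls at that model. It estimates $\mathrm{Err}$ from the average answer.
>
> **Output.** A node outputs the first model whose estimate is at most $\ell+\epsilon/2$. It continues its training duties afterwards.

**Proposition 1.** *Algorithm 1 has workload at most $\lceil nT/g\rceil+n\lceil\sqrt T\rceil$. On a $T$-solvable problem, it fails with probability at most $\pi_0+n/T+4n^2/(\epsilon^2\sqrt T)$, where $\pi_0$ is the probability that every group contains a corrupted node.*

*Proof.* For each group, consider the run that its training samples would produce without faults. All these runs reach the target except with probability $n/T$. A fully honest group performs this run under any schedule, and its model eventually reaches every honest node.

By Chebyshev's inequality, each of the at most $n^2$ checks errs by more than $\epsilon/2$ with probability at most $4/(\epsilon^2\sqrt T)$. If none does, the honest group's model passes, and every model that passes has error at most $\ell+\epsilon$. ∎

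## 4 Theoretical Analysis

### 4.1 Main result

**Theorem 1.** *Fix $\epsilon>0$ and $\delta\in(0,1)$, and consider the model of Section 2.*

1. *For all $0\le f<n$,*
$$(1-\delta)(1+f)\;\le\;\Gamma_{\rm ad}\;\le\;\frac{n}{\lfloor n/(1+f)\rfloor}\;<\;2(1+f).$$
2. *Suppose that a shared seed is available and that $f\le pn$ for a fixed $p<1$. Then $\Gamma_{\rm st}=\Theta\big(\frac{1+f}{\log(2+f)}\big)$, with constants depending only on $\delta$ and $p$. As $f\to\infty$, uniformly in $n$,*
$$\Gamma_{\rm st}=(1+o(1))\,\frac{n\ln\frac{n}{n-f}}{\ln f}.$$

| Faults | Optimal overhead | Optimal speedup |
|---|---|---|
| Adaptive, $f<n$ | $\Theta(1+f)$ | $\Theta(n/(1+f))$ |
| Static, $1\ll f\ll n$ | $\sim f/\ln f$ | $\sim (n/f)\ln f$ |
| Static, $f=\lfloor pn\rfloor$, $n\to\infty$ | $\Theta(n/\log n)$ | $\sim\ln n/\ln\frac1{1-p}$ |

*Table 1: The cost of keeping up with D-SGD, for fixed $\epsilon$, $\delta$ and $p\in(0,1)$. The static rows assume a shared seed.*

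### 4.2 Hard problems

The lower bounds follow from a stronger statement. Call a model $\theta$ *useless* if $Q(\theta)\ge Q(\theta_0)/2\ge T\nu$ and $\|\nabla Q(\theta)\|\ge T\sigma$.

Call an algorithm *anonymous* if it has the following form. In each round, a coordinator chooses a point and a batch size, and every node makes that many calls at that point. The coordinator receives the $n$ lists of answers as a multiset. It may keep any state, and it chooses the common output.

**Theorem 2.** *Fix $0\le f<n$, $\Gamma>0$ and $\beta,\eta\in(0,1)$. For all sufficiently large $T$, there is a family of problems in dimension $O(\log T)$ with the properties below. They have $Q\ge0$, $L=1$, $\theta_0=0$, Gaussian noise, and common bounds $\sigma,\nu\ge1$.*

*(i) Let $j,B\le T$ be positive integers with $jB\ge n$. On every problem of the family, $jT$ iterations of SGD with learning rate $1/j$ and batch size $B$ give $Q\le1/2$ and $\|\nabla Q\|\le1$, with probability at least $1-1/T$. The same holds with exact gradients.*

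*(ii) Consider any algorithm with workload at most $\Gamma T$. In each case below, there are a problem in the family and an adversary for which the probability that some honest node outputs a non-useless model is at most $\eta+P$:*

- *(a) adaptive corruptions, with $P=\Gamma/(1+f)$;*
- *(b) static corruptions, with $P=\frac{\Gamma}{\beta}(1-f/n)^{(1-\beta)n/\Gamma}$, or with $P=0$ if $\Gamma<1$;*
- *(c) one static corruption, with $P=0$, if $f\ge1$ and the algorithm is anonymous.*

*Proof sketch.* The loss takes SGD through $K$ stages. Each stage estimates a hidden Gaussian vector and stores the signs of the estimate. These signs select the next hidden vector, so training follows a path in a tree. The loss drops at the end only if every estimate was accurate and none was correlated with certain planted samples. Corrupted nodes use the planted samples, which have the same law as honest ones.

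An accurate estimate must be correlated with the samples of nodes that together did almost a full stage of work. An algorithm with overhead $\Gamma$ can therefore extend only about $\Gamma$ vertices per level on average. The adaptive adversary picks a random level and corrupts one contributor to each such vertex. This suffices because, on a long path, almost every contribution comes from a node that contributes again later. The full proof is in Appendix A. ∎

**Robust aggregation.** Part (c) covers SGD with any permutation-invariant aggregation of the nodes' mini-batch gradients, such as the median or trimmed mean. It allows growing batches, restarts and momentum at the coordinator. Methods with local momentum, including MoNNA, are subject to parts (a) and (b).

**Power of the faulty nodes.** In the proof, corrupted nodes run the prescribed code and evaluate the true $q$. Certifying their computations does not help unless it also constrains their choice of samples.

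## 5 Conclusion & Discussion

For long runs on identical data, replication is an order-optimal way to guarantee the outcome of D-SGD on every problem. Our hard losses are artificial, and their initial value is a large polynomial in $T$. We make no claim that typical neural networks behave like them. The result shows that a better guarantee must rely on further structure of the loss, on control over sampling, or on a weaker goal.

**Smaller overheads in other models.** Allen-Zhu et al. [3] improve the worst-case stationarity rate under bounded noise. Zhang et al. [23] recover the fault-free rate under conditions that let faulty nodes be identified statistically. The methods of [14, 19] let nodes recompute one another's gradients on shared data. None of these gives the guarantee of Definition 2 in our model.

**Attacks and lower bounds.** El Mhamdi et al. [11] showed that convergent aggregation rules can still be led to poor models. Shumailov et al. [21] showed experimentally that reordering genuine data can damage SGD. Mahloujifar et al. [17] attack arbitrary protocols by amplifying a failure probability that is already present. Theorem 2 needs no such initial failure. The error floor of [15] for permutation-invariant methods scales with the noise, whereas the error in part (c) exceeds the noise by a factor $T$. Qiao [18] proved a linear sample overhead for collaborative PAC learning with different distributions.

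**Techniques.** Lemma 4 adapts fingerprinting [5, 10] to sign vectors and adaptively chosen sample sizes, with a sharp constant. Hiding one stage behind another is standard in oracle lower bounds [4], and making SGD carry out a computation goes back at least to [1]. Our randomly shifted ramps resemble the one-dimensional constructions of [8]. Acting at a random time to predict an arbitrary sequence is in the spirit of [9].

## A Proofs of the Main Theorems

### A.1 Skeleton of the proof of Theorem 2

There are four steps: building a random problem, showing that SGD solves it, defining an invisible attack, and tracing the contributors to accurate estimates.

**Notation.** Let $K$ be a large integer, chosen in Section A.2. Asymptotics refer to $T\to\infty$ with $n,\Gamma,K$ fixed, and $\tilde O$ hides powers of $\log T$. Set
$$W=\lfloor\Gamma T\rfloor+1,\qquad m=\Big\lfloor\frac{T}{K+1}\Big\rfloor,\qquad m_0=\lceil\sqrt T\rceil,$$
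$$N=nm,\qquad N'=\Big(1-\frac1K\Big)N,\qquad \Gamma'=\Gamma\,\frac{K+2}{K-1}.$$
For large $T$,
$$nW/N'\le\Gamma'K.\tag{1}$$
Let $\mu=\sqrt{2/\pi}$. Choose $\kappa\in(0,1/2)$ so small that
$$\frac{\mu/\sqrt2-\kappa\,(2+\sqrt{n\Gamma'K})}{\sqrt{(\mu+\kappa)^2-(\mu/\sqrt2-\kappa)^2}}\;\ge\;\sqrt{1-1/K}.\tag{2}$$
This is possible because the left side tends to $1$ as $\kappa\to0$. Finally, let $d=\lceil C_0\log T\rceil$, where $C_0$ is sufficiently large in terms of $n,\Gamma,K,\kappa$.

#### Step I: The random problem

A *vertex* of depth $t\le K$ is a sequence $h=(b_1,\dots,b_t)$ of vectors in $\{\pm1\}^d$. Its prefix of depth $s\le t$ is denoted $h_s$, and a vertex counts as its own prefix. Vertices of depth $K$ are *leaves*, and the others are *inner*. Draw independently:

- a signal $\Phi_h\sim\mathcal N(0,I_d)$ for each inner vertex $h$;
- a *planted stream* $Z^*_{h,i,1},\dots,Z^*_{h,i,W}\sim\mathcal N(0,I_d)$ for each inner $h$ and each node $i$;
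- a phase $\omega$, uniform on $[0,T^{10})$.

A child $(h,b)$ of $h$ is *accurate* if $\langle b,\Phi_h\rangle\ge(\mu/\sqrt2-\kappa)d$. It is *tainted* if
$$\Big\langle b,\sum_{l=1}^kZ^*_{h,i,l}\Big\rangle>\kappa d\sqrt k\quad\text{for some }i\in[n],\ k\in[W].\tag{3}$$
A vertex is *valid* if all its non-root prefixes are accurate. A leaf is *good* if it is valid and none of its prefixes is tainted.

The parameter is $\theta=(z,u_1,\dots,u_K,y)$, with $z\in\mathbb R$, $u_t\in\mathbb R^d$ and $y\in\mathbb R^{12Kd}$. We also write $u_{K+1}=y$. Fix three functions on $\mathbb R$:

- $\varphi$ is smooth and nondecreasing, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$;
- $\rho$ is smooth, odd and nondecreasing, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$, and acts on vectors entrywise;
- $\psi$ is even, with $\psi(0)=0$ and $\psi'(r)=\min\{r,(2-r)_+\}$ for $r\ge0$, so that $\psi=1$ on $[2,\infty)$.

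Let $c>0$ be a small absolute constant. The loss has three ingredients.

*The clock.* Let $C$ be the $T^{10}$-periodic function with $\min C=0$ and
$$C'(z)=-T^4+c\,\big(T^7/\sqrt c-\operatorname{dist}(z-\omega,\,T^{10}\mathbb Z)\big)_+ .$$
This derivative has mean zero over a period, and $0\le C\le T^{14}$. We say that $z$ is *on a ramp* if $C'(z)\ne-T^4$. A fixed $z$ is on a ramp with probability $O(T^{-3})$.

*The stages.* Put $\tau_t=(t-1)(m+m_0)$ and $S_\tau(z)=\varphi\big((z-T^4\tau)/T^3\big)$. Define windows $\alpha_t=S_{\tau_t}-S_{\tau_t+m}$ for $t\le K$, and $\alpha_{K+1}=S_{\tau_{K+1}}$. For $h=(b_1,\dots,b_t)$, let
$$G_h(\theta)=\prod_{s\le t}\prod_{l\le d}\varphi(b_{s,l}\,u_{s,l}/T^2).$$
Assign to each leaf $h$ a vector $e_h\in\{\pm(12Kd)^{-1/2}\}^{12Kd}$, with pairwise inner products at most $1/2$. Such vectors exist by Hoeffding's inequality, since $4^{Kd}e^{-12Kd/8}<1$.

A data point is $x=(Z,\xi)\sim\mathcal N(0,I_{d+1})$. Put $Y_h=\Phi_h+\sqrt N Z$ for inner $h$, and $Y_h=e_h$ for leaves. Define
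$$q_0(\theta,Z)=-\sum_{t=1}^{K+1}\alpha_t(z)\sum_{h\text{ of depth }t-1}G_h(\theta)\,\big\langle Y_h,\,T^2\rho(u_t/T^2)\big\rangle-cT^4\sum_{t=1}^KS_{\tau_t+m}(z)\sum_{l=1}^d\psi(u_{t,l}/T^2).$$

*The final descent.* The *cone* of a leaf $h$ is $\{y:\langle e_h,y\rangle>0.9\|y\|\}$. These cones are disjoint because $\arccos 0.9<\pi/6$. With $R=T^{10}$ and $M=cR^2$, set $F(0)=0$ and
$$F(y)=\psi(\|y\|/R)\sum_{h\text{ good}}\varphi\Big(10\frac{\langle e_h,y\rangle}{\|y\|}-9\Big)\in[0,1].$$

The pointwise loss is
$$q(\theta,x)=\big(1-F(y)\big)\big(M+C(z)+q_0(\theta,Z)\big)+T^{17}\xi.$$
Its value and gradient are affine in $x$, so the noise is Gaussian. Writing $H=C+q_0(\cdot,0)$, we have $Q=(1-F)(M+H)$.

**Lemma 1.** *With probability $1-o(1)$, we have $|H|\le2T^{14}$ and $Q\ge0$, and Assumptions 1 and 2 hold with $L=1$, $\sigma=T$ and $\nu=2T^{17}$. On the same event, $\theta$ is useless whenever $z$ is off the ramps and $y$ lies in no good leaf's cone.*

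#### Step II: SGD succeeds

**Lemma 2.** *With probability $1-o(1)$, the random problem satisfies Theorem 2(i).*

#### Step III: An invisible attack

Fix an algorithm and a lock-step schedule that orders all calls. We may assume that a counter enforces the workload whatever the answers are. We also let each node make one extra call at its output. Each node then makes at most $W$ calls.

A call at $\theta$ *evaluates* the inner vertex $h$ of depth $t-1$ if
$$z\in[T^4\tau_t,\;T^4(\tau_t+m+1)]\quad\text{and}\quad h=(\operatorname{sign}u_1,\dots,\operatorname{sign}u_{t-1}),$$
where $\operatorname{sign}0=1$. A call evaluates at most one vertex. The terms of $q_0$ belonging to all other inner vertices vanish near $\theta$.

A call *names* every prefix of the vertex that it evaluates, if there is one. It also names every prefix of the leaf whose cone contains $y$, if there is one.

We represent the samples $Z$ that an honest node $i$ uses in its successive evaluations of $h$ as a private i.i.d. stream. A corrupted node keeps running the algorithm, with one change. **At each vertex first named after its corruption, it reads its planted stream instead of its private stream.** We denote the stream actually used by $Z_{h,i,1},Z_{h,i,2},\dots$. Our adversaries decide on corruptions using only their own coins, the signals, past call points and past samples $Z$.

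The *dummy oracle* answers a call with the value $M+q_0(\theta,Z)+T^{17}\xi$ and the vector $\nabla\big(q_0(\theta,Z)-T^4z\big)$.

**Lemma 3.** *Under such an attack, the probability of a non-useless output is at most $o(1)$ plus the probability that the execution with the dummy oracle names a good leaf. In the dummy execution, the calls, signals and used streams have the same joint law as without an attack. They are independent of $\omega$ and of the adversary's coins.*

#### Step IV: Tracing contributors

Consider a named vertex $(h,b)$. Let $k_i$ be the number of evaluations of $h$ by node $i$ strictly before the first call that names $(h,b)$. The *contributors* of $(h,b)$ are
$$U(h,b)=\Big\{i:\ k_i\ge1,\ \Big\langle b,\sum_{l=1}^{k_i}Z_{h,i,l}\Big\rangle>\kappa d\sqrt{k_i}\Big\}.$$
By (3), the vertex $(h,b)$ is tainted if one of its contributors used its planted stream at $h$.

**Lemma 4.** *With probability $1-o(1)$, every accurate vertex $(h,b)$ named in the dummy execution satisfies $\sum_{i\in U(h,b)}k_i\ge N'$.*

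### A.2 Proof of Theorem 2

The family consists of the realizations that satisfy the conclusions of Lemmas 1 and 2. Their dimension is $1+13Kd$. The family has probability $1-o(1)$, so it suffices to bound the success probability on the random problem and then fix a realization by averaging. By Lemma 3, we may instead bound the probability that the dummy execution names a good leaf. We work on the event of Lemma 4.

Call an inner vertex *heavy* once it has been evaluated at least $N'$ times. Lemma 4 says that an accurate child can be named only after its parent is heavy. Let $\mathcal V_t$ be the set of valid vertices of depth $t$ that ever become heavy. Every named valid leaf $h$ has $h_t\in\mathcal V_t$ for all $t<K$. By (1),
$$\sum_{t=0}^{K-1}|\mathcal V_t|\le\Gamma'K.\tag{4}$$
For an integer $1\le J<K$, let $s$ be the first depth in $[K-J,K-1]$ that minimizes $|\mathcal V_s|$. Then
$$|\mathcal V_s|\le\Gamma'K/J.\tag{5}$$
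If every vertex of $\mathcal V_s$ has a tainted prefix, no good leaf is named.

**(a) Adaptive corruptions.** Write $i(h)=\min U(h)$. The adversary draws $t^*$ uniformly from $[K]$. Whenever a valid vertex $h$ of depth $t^*$ becomes heavy, it immediately corrupts $i(h)$, provided that $U(h)\neq\emptyset$ and its budget allows. By Lemma 3, the dummy execution is independent of $t^*$.

Take $J=\lfloor\sqrt K\rfloor$. Call a depth $t\in[K]$ *exceptional* in any of three cases.

1. We have $t>s$. There are at most $J$ such depths.
2. We have $t\le s$ and $|\mathcal V_t|\ge f+1$. By (4), there are at most $\Gamma'K/(f+1)$ such depths.
3. We have $t\le s$, and for some $h\in\mathcal V_s$ the node $i(h_t)$ is absent from $i(h_{t+2}),\dots,i(h_s)$. For a given $h$ and a given node, $t$ must be the depth of that node's last occurrence or the depth just before it. By (5), there are at most $2n\Gamma'K/J$ such depths.

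Suppose that $t^*$ is not exceptional, and let $h\in\mathcal V_s$. Since $|\mathcal V_{t^*}|\le f$, node $i=i(h_{t^*})$ is corrupted by the time $h_{t^*}$ becomes heavy. This precedes the first naming of $h_{t^*+1}$, and hence of every longer prefix. So $i$ uses its planted streams at all of these prefixes.

Moreover, $i\in U(h_t)$ for some $t$ with $t^*+2\le t\le s$. It used its planted stream at $h_{t-1}$, so $h_t$ is tainted. Thus a good leaf is named with probability at most
$$\frac JK+\frac{\Gamma'}{1+f}+\frac{2n\Gamma'}{J}+o(1).$$
The sum of the first three terms tends to $\Gamma/(1+f)$ as $K\to\infty$.

**(b) Static corruptions.** Corrupt a uniformly random set of $f$ nodes at the start, and take $J=\lfloor\beta K\rfloor$. For $h\in\mathcal V_s$, let $A(h)=\bigcup_{t=1}^sU(h_t)$. Its members made at least $sN'$ calls in total, and each made at most $W$. By (1),
$$|A(h)|\ge sN'/W\ge(1-\beta)n/\Gamma'.$$
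These sets are independent of the corrupted set, by Lemma 3. Each $A(h)$ avoids the corrupted set with probability at most $(1-f/n)^{|A(h)|}$. If it does not avoid it, $h$ has a tainted prefix. By (5), a good leaf is named with probability at most
$$\frac{\Gamma'K}{\lfloor\beta K\rfloor}\,(1-f/n)^{(1-\beta)n/\Gamma'}+o(1).$$
The first term tends to the stated value of $P$ as $K\to\infty$.

If $\Gamma<1$, then $\Gamma'<1$ for large $K$. By (4), some $\mathcal V_t$ is then empty, so no valid leaf is named.

**(c) Anonymous algorithms.** Corrupt node $1$ at the start, and take $J=\lfloor K/2\rfloor$. At each inner vertex, relabel the $n$ used streams, with their accompanying values of $\xi$, by an independent uniform permutation. This preserves the law of the execution. It also leaves the coordinator's view, and therefore the sets $\mathcal V_t$, unchanged.

A vertex is first named at the start of a round, when all the counts $k_i$ are equal. So the relabeling replaces $U(h,b)$ by its image under the permutation at $h$, and preserves the event of Lemma 4. For $h\in\mathcal V_s$, each of the nonempty sets $U(h_1),\dots,U(h_s)$ then contains node $1$ independently with probability at least $1/n$. A good leaf is therefore named with probability at most $(\Gamma'K/J)\,e^{-K/(2n)}+o(1)$.

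To conclude, choose $K$ so that, apart from their $o(1)$ terms, all the bounds above are at most $P+\eta/2$. Then take $T$ sufficiently large. ∎

### A.3 Proof of Theorem 1

**Adaptive corruptions.** Group size $g=\lfloor n/(1+f)\rfloor$ gives at least $1+f$ groups, so $\pi_0=0$ in Proposition 1. Hence $\Gamma_{\rm ad}\le n/g<2(1+f)$.

The problems of Theorem 2 are $T$-solvable with $\gamma=\ell=1$, under either error measure. A useless model has error at least $T>1+\epsilon$. For any $\Gamma>\Gamma_{\rm ad}$, part (a) therefore gives $1-\delta\le\eta+\Gamma/(1+f)$. Letting $\eta\to0$ and $\Gamma\downarrow\Gamma_{\rm ad}$ proves the lower bound.

**Static lower bound.** Put $\lambda=\ln\frac{n}{n-f}$. The same argument with part (b) gives $\Gamma_{\rm st}\ge1$. Since $\Gamma_{\rm st}<2(1+f)$, it also gives
$$\frac{(1-\beta)\,n\lambda}{\Gamma_{\rm st}}\le\ln\frac{2(1+f)}{\beta(1-\delta)}\quad\text{for all }\beta\in(0,1).$$
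Taking $\beta=1/\ln f$ yields $\Gamma_{\rm st}\ge(1-o(1))\,n\lambda/\ln f$ as $f\to\infty$.

**Static upper bound.** Fix $\beta\in(0,1)$ and use random groups of size $g=\lfloor(1-\beta)\ln f/\lambda\rfloor$. We have $f/n\le\lambda\le\ln\frac1{1-p}$. As $f\to\infty$, it follows that $g\to\infty$, that $g/n\to0$, and that there are at least $f/\ln f$ groups. A given group is fully honest with probability
$$\pi_1\ge\Big(1-\frac f{n-g}\Big)^g=e^{-(1+o(1))\lambda g}\ge f^{-1+\beta-o(1)}.$$
These events are pairwise negatively correlated, because the groups are disjoint. Chebyshev's inequality gives $\pi_0\le\ln f/(f\pi_1)\to0$. Hence $\Gamma_{\rm st}\le n/g$ for large $f$. Since $\beta$ is arbitrary, the asymptotic formula follows.

Finally, $f\le n\lambda\le f/(1-p)$. This gives the $\Theta$ bound for $f$ above a threshold depending only on $\delta$ and $p$. Below that threshold, use $1\le\Gamma_{\rm st}<2(1+f)$. ∎

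### A.4 Proof of Lemma 1

There are at most $2^{Kd}$ inner vertices, and $\Pr(\|\Phi_h\|>d)\le e^{-(d-\sqrt d)^2/2}$. So all signals have norm at most $d$ with probability $1-o(1)$. Assume this. Hessian bounds below hold wherever the Hessian exists, which suffices because the gradients are locally Lipschitz.

Each term in the first sum of $q_0(\cdot,0)$ is $T^2$ times a function of $z/T^3$ and $u/T^2$ whose value and first two derivatives are $\tilde O(1)$. These terms have disjoint supports. Their sum therefore has value $\tilde O(T^2)$, gradient $\tilde O(1)$ and Hessian $\tilde O(T^{-2})$.

The second sum has value $\tilde O(T^4)$, gradient $\tilde O(T^2)$ and $z$-derivative $\tilde O(T)$. Its Hessian has norm at most $c+o(1)$. Also $|C''|\le c$. Altogether,
$$|H|\le2T^{14},\qquad\|\nabla H\|=O(T^7),\qquad\|\nabla^2H\|\le2c+o(1).$$

The radial factor of $F$ is at most $\min\{1,\|y\|^2/R^2\}$. Its gradient has norm at most $\min\{1/R,\|y\|/R^2\}$, and its Hessian has norm at most $1/R^2$. Since the cones are disjoint, the angular factor has gradient $O(1/\|y\|)$ and Hessian $O(1/\|y\|^2)$, with absolute constants. Hence $F$ is continuously differentiable, with $\nabla F(0)=0$, $\|\nabla F\|=O(1/R)$ and $\|\nabla^2F\|=O(1/R^2)$. It follows that
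$$\|\nabla^2Q\|\le\|\nabla^2H\|+2\|\nabla F\|\,\|\nabla H\|+2M\|\nabla^2F\|=O(c)+o(1).$$
This is at most $1$ for a small enough absolute constant $c$. Since $M+H>0$, we also have $Q\ge0$.

Next, $q-Q=\sqrt N\langle Z,\Psi(\theta)\rangle+T^{17}\xi$, where the same estimates show that $\Psi$ has norm $\tilde O(T^2)$ and Jacobian $\tilde O(1)$. The gradient variance is thus $\tilde O(T)\le T^2$. The value variance is at most $T^{34}+\tilde O(T^5)\le\nu^2$.

Finally, let $y$ lie in no good cone. Then $F$ and $\nabla F$ vanish, so $Q(\theta)=cT^{20}+O(T^{14})$. This applies in particular at $\theta_0=0$. If $z$ is also off the ramps, then $|\partial_zQ(\theta)|\ge T^4-\tilde O(T)\ge T\sigma$. So $\theta$ is useless. ∎

### A.5 Proof of Lemma 2

With probability $1-O(T^{-3})$, the interval $[0,T^5]$ misses the ramps. Fix such an $\omega$, and fix $j$ and $B$. We allow $B=\infty$ to represent exact gradients. Number the SGD steps $k=0,1,\dots$.

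**An idealized path.** Starting from the root $h_0$, define $v_t$ as $1/j$ times the sum of the batch means of $Y_{h_{t-1}}$ over the $jm$ steps with $j\tau_t<k\le j(\tau_t+m)$. Set $h_t=(h_{t-1},\operatorname{sign}v_t)$. Conditionally on $h_{t-1}$,
$$v_t=m\big(\Phi_{h_{t-1}}+\zeta\bar Z\big),\qquad\zeta^2=\frac{n}{jB}\le1,$$
where $\Phi_{h_{t-1}}$ and $\bar Z$ are independent standard Gaussian vectors. With probability $1-O(T^{-4})$ over the problem and the samples, the following hold for all $t\le K$.

1. All entries of all batch means are at most $T$ in absolute value, since they are centered Gaussians of variance $O(T)$.
2. All entries of $v_t$ are at least $T^{-4}$ in absolute value, since their densities are at most $1/m$.
3. The vertex $h_t$ is accurate. Indeed, $\langle\operatorname{sign}v_t,\Phi_{h_{t-1}}\rangle$ is a sum of $d$ independent sub-Gaussian terms of mean $\mu/\sqrt{1+\zeta^2}\ge\mu/\sqrt2$. The failure probability is $e^{-\Omega(\kappa^2d)}$.
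4. The vertex $h_t$ is not tainted. It is independent of the planted streams, so the failure probability is at most $nWe^{-\kappa^2d/2}$.

We show that SGD succeeds on these events and the event of Lemma 1.

**The $K$ stages.** While $y=0$, both $F$ and $\nabla F$ vanish. At $z=T^4k/j$, each difference $z-T^4\tau$ with integer $\tau$ is either nonpositive or at least $T^3$. So every switch $S_\tau$ is locally constant there, and equals $1$ exactly when $k>j\tau$. By induction, step $k$ is taken at $z=T^4k/j$ and $y=0$ for all $k\le j\tau_{K+1}+1$.

Block $u_t$ stays at zero until window $\alpha_t$ opens. Suppose that by then the earlier blocks have signs $h_{t-1}$ and entries of magnitude at least $T^2$. Near the iterate, $G_{h_{t-1}}$ equals $1$ and the other gates of that depth vanish. By item 1, the entries of $u_t$ stay in $[-T^2,T^2]$ during the window. Hence $u_t=v_t$ when the window closes.

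Afterwards, each entry $u$ of this block follows $u\leftarrow u+(c/j)T^2\psi'(u/T^2)$. This keeps its sign and never decreases its magnitude. While $|u|\le T^2$, it multiplies $u$ by $1+c/j$. There are $jm_0$ such steps before the next window, and $(1+c/j)^{jm_0}\ge(1+c)^{m_0}\ge T^6$. By item 2, all magnitudes reach $T^2$. By induction, SGD stores the good leaf $h=h_K$.

**The final descent.** Once $\alpha_{K+1}$ is on, the gradients are noiseless. The clock is nondecreasing and stays in $[0,T^5]$, and the stored entries keep moving weakly outward. All entries of $e_h$ have the same magnitude and $\rho'$ is even, so $y$ stays on the ray $\{re_h:r\ge0\}$.

The first step gives $r=1/j\ge1/T$. Since $M+H\ge M/2$ and $\rho'\ge0$, each later step increases $r$ by at least
$$\frac{c}{2j}\min\{r,(2R-r)_+\}.$$
After $jm_0$ steps we have $r\ge R$. After $jm_0$ more, $(2R-r)_+\le Re^{-cm_0/2}$. These steps fit within the horizon because $T-\tau_{K+1}\ge m-Km_0$. At the end, $Q\le Me^{-cm_0}\le1/2$. As $Q$ is nonnegative and $1$-smooth, $\|\nabla Q\|^2\le2Q\le1$.

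**All pairs $(j,B)$ at once.** By Markov's inequality, the conditional probability, given the problem, that one of items 1–4 fails exceeds $1/T$ with probability $O(T^{-3})$. A union bound over the at most $T(T+1)$ pairs completes the proof. ∎

### A.6 Proof of Lemma 3

In the dummy execution, no answer depends on either stream of node $i$ at $h$ before $h$ is first named. The choice between the two streams is made by that time, and both are i.i.d. standard Gaussian. So the selected stream is a fresh i.i.d. Gaussian stream, whatever the adversary's coins and the past. Also, $\omega$ plays no role in the dummy execution. This proves the claims about the law and independence. In particular, some dummy call lies on a ramp with probability at most $nW\cdot O(T^{-3})=o(1)$.

Now run the real and dummy executions with the same problem, streams and coins. Suppose that they agree so far, and that the next call is off the ramps and outside the good cones. The two gradients then coincide. The two values are Gaussians of standard deviation $T^{17}$ whose means differ by $C(z)\le T^{14}$. By coupling the variables $\xi$, we make them equal except with probability $T^{-3}$.

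There are at most $nW$ calls. So, except with probability $o(1)$, either the dummy execution names a good leaf, or the two executions agree and all calls avoid the ramps and good cones. In the second case, every output is useless by Lemma 1, because every output is also a call point. ∎

### A.7 Proof of Lemma 4

By Lemma 3, we may assume that there is no attack. For an inner vertex $h$, counts $\mathbf k\in\{0,\dots,W\}^n$ and $b\in\{\pm1\}^d$, define
$$X_i=\frac1{\sqrt{k_i}}\sum_{l=1}^{k_i}Z_{h,i,l},\qquad a_0=\frac{\langle b,\Phi_h\rangle}{d},\qquad a_i=\frac{\langle b,X_i\rangle}{d}.$$
Nodes with $k_i=0$ are omitted throughout. We prove that, with probability $1-o(1)$, every named $(h,b)$ satisfies the following two inequalities, with the counts at its first naming:
$$a_0^2+\sum_ia_i^2\le(\mu+\kappa)^2,\tag{6}$$
$$a_0\le\kappa+\sum_i\sqrt{k_i/N}\;a_i.\tag{7}$$

**Proof of (6).** Fix $h$ and $\mathbf k$. The matrix $\Xi$ with columns $\Phi_h$ and $X_i$ has independent standard Gaussian entries. By duality,
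$$\max_b\|\Xi^\top b\|=\max_{\|v\|=1}\|\Xi v\|_1.$$
For a fixed unit vector $v$, Gaussian concentration gives $\Pr\big(\|\Xi v\|_1>(\mu+\kappa/2)d\big)\le e^{-\kappa^2d/8}$. Take a $\kappa/4$-net of the unit sphere with at most $(12/\kappa)^{n+1}$ points. The maximum over the sphere is at most $(1-\kappa/4)^{-1}$ times the maximum over the net, and $(\mu+\kappa/2)/(1-\kappa/4)\le\mu+\kappa$.

Hence (6) holds at $h$ for all $\mathbf k$ and $b$, except with probability
$$(W+1)^n(12/\kappa)^{n+1}e^{-\kappa^2d/8}.$$
This exceptional event depends only on the signal and streams at $h$. The event that $h$ is ever named is independent of them, because they affect no answer before that naming. At most $2(K+1)nW$ vertices are named. Summing over $h$ therefore multiplies the bound by at most $2(K+1)nW$, and the result is $o(1)$ for large $C_0$.

**Proof of (7).** Fix $h$, $\mathbf k$, a call index $r\le nW$, and one of the two ways of naming. Let $E$ be the event that call $r$ names a child $(h,b)$ in that way, and that the evaluation counts at $h$ before this call equal $\mathbf k$.

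Let $\mathcal F$ be generated by the vectors $\Phi_h+\sqrt NZ_{h,i,l}$ with $l\le k_i$, together with all randomness other than the signal and streams at $h$. The event $E$ is $\mathcal F$-measurable, and so is $b$ on $E$. The Gaussian vector
$$V=\Phi_h-\frac1{\sqrt N}\sum_i\sum_{l\le k_i}Z_{h,i,l}$$
is uncorrelated with each $\Phi_h+\sqrt NZ_{h,i,l}$, $l\le k_i$. It is therefore independent of $\mathcal F$. By (1), its entries have variance at most $1+\Gamma'K$. Thus
$$\Pr\big(E,\ \langle b,V\rangle>\kappa d\big)\le\Pr(E)\,\exp\Big(-\frac{\kappa^2d}{2(1+\Gamma'K)}\Big).$$
The probabilities $\Pr(E)$ sum to at most $2KnW$ over all choices, so the total is $o(1)$ for large $C_0$. Since $\langle b,V\rangle/d=a_0-\sum_i\sqrt{k_i/N}\,a_i$, this proves (7).

**Conclusion.** Let $(h,b)$ be named and accurate, and put $w=\sum_{i\in U(h,b)}k_i/N$. A non-contributor has $a_i\le\kappa$, and $\sum_i\sqrt{k_i/N}\le\sqrt{n\Gamma'K}$ by (1). Apply (7), then Cauchy–Schwarz to the contributors, and then (6):
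$$\frac{\mu}{\sqrt2}-\kappa\;\le\;a_0\;\le\;\kappa+\kappa\sqrt{n\Gamma'K}+\sqrt w\,\sqrt{(\mu+\kappa)^2-(\mu/\sqrt2-\kappa)^2}.$$
By (2), $w\ge1-1/K$, which is the claim. ∎
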